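# Stirred, Then Stored: The Sharp Trade-off between Offline and Inference-Time Oracle Calls for Lipschitz Reward Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering with cheap surrogate rewards avoids an expensive oracle at inference, but can leave an error that no composition of the surrogates removes. We determine how many oracle calls it takes to remove it. We assume that the oracle reward, multiplied by the tilt strength, is an $L$-Lipschitz function of the generator's Gaussian noise in $\mathbb R^d$. We count only oracle calls: $n$ adaptive calls made once offline, and $N$ per generated sample. Let $L\to\infty$ with $d\ge L^4$, $\log\log d=o(L^2)$, and budgets exponential in $L^2$. The minimax total variation error then has a sharp transition at
$$\sqrt{2\log\max(n,N)}+\sqrt{2\log N}=L.$$
Above this frontier, the error vanishes without any surrogates. Below it, given a composition whose KL error is at most $K\asymp L^2$, the error is asymptotically $\min(1,K/\log N)$, and oracle reranking attains this value. In every dimension, $e^{L^2/2}$ offline calls, up to factors polynomial in $L$, $\log d$ and inverse accuracy, make the cost per sample polynomial in the same quantities. With no calls at inference, no offline budget polynomial in $d$ makes the worst-case error vanish, even for fixed $L$.

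## 1 Introduction

Reward steering aims to sample from a pretrained model reweighted by $e^{\beta R^*}$. When $R^*$ is a human judgment or a laboratory measurement, evaluating it can dominate all other costs. These evaluations can be made once, before deployment, or repeatedly, whenever a sample is requested.

Sargood et al. (2026) take the first route. Their method, MARTINI, fits a composition of cheap surrogates to offline feedback and never calls the oracle again. They show that every composition is subject to an information floor. Their oracle best-of-$N$ baseline takes the second route and pays again for every output. This leaves a basic question open: *how much oracle access does it take to pass below the floor, and how much of it can be paid for only once?*

**Present work.** We answer this question for oracles that are Lipschitz in the generator's noise. Calls may be chosen adaptively, and all other computation is free.

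1. **Frontier.** For every split $L=a+b$ with $a\ge b\ge0$, about $e^{a^2/2}$ offline calls and $e^{b^2/2}$ calls per sample suffice. For $d\ge L^4$, the two exponents cannot both be lowered (Theorems 2 and 3).
2. **Value of surrogates.** In the large-$L$, high-dimensional limit, we compute the minimax error on both sides of the frontier as a function of the composition's KL error (Theorem 1).
3. **Feedback regimes.** Purely offline steering cannot make the error vanish with polynomially many labels (Proposition 1). Adaptive pairwise preferences can replace values at an overhead polynomial in the dimension and the other parameters (Corollary 1).

## 2 Background and Preliminaries

**Notation.** Let $\gamma=\mathcal N(0,I_d)$. The base law is $p_1=X_\#\gamma$ for a known generator $X$, such as a flow map. The oracle tilt is $q^*\propto e^{\beta R^*}p_1$. In noise space,
$$F:=\beta R^*\circ X,\qquad \pi\propto e^F\gamma,\qquad q^*=X_\#\pi .$$
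We write $\nu(\phi)=\int\phi\,d\nu$, and $\|\nu\|$ for the total mass of $|\nu|$, so that $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|$. The standard normal CDF is $\Phi$. Absolute constants $C$ may change between lines.

### 2.1 Surrogate tilts

Surrogates $\mathbf R=(R_1,\dots,R_k)$ and a composition $g$ define $q_g\propto e^{\beta g\circ\mathbf R}p_1$. The information floor is $\mathcal K_{\min}=\inf_g\mathrm{KL}(q^*\|q_g)$. For bounded rewards, Sargood et al. show that it is attained at $g=\beta^{-1}\log\mathbb E_{p_1}[e^{\beta R^*}\mid\mathbf R]$, and that it vanishes only when $\mathbf R$ determines $R^*$.

### 2.2 Gaussian stirring

For $s\in[0,1]$, let $U_s(x,\cdot)=\mathcal N(sx,(1-s^2)I)$. These kernels are reversible for $\gamma$, and $U_sU_t=U_{st}$. We use the logarithmic Sobolev inequality of Gross (1975),
$$\mathrm{KL}(\nu\|\gamma)\le\tfrac12\int\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2d\nu,$$
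and its consequence $\gamma(e^{t(H-\gamma(H))})\le e^{t^2L^2/2}$ for $L$-Lipschitz $H$.

We also use the Maurey–Pisier rotation (Pisier, 1986). For independent $G,G'\sim\gamma$, put $G_\vartheta=G\cos\vartheta+G'\sin\vartheta$. Then $G_\vartheta$ and its derivative in $\vartheta$ are independent standard Gaussians. Integrating along the rotation, with Jensen's inequality for the first bound, gives
$$\mathbb E\,e^{t(H(G_\vartheta)-H(G_0))}\le e^{t^2\vartheta^2L^2/2},\qquad \|U_{\cos\vartheta}e^H-e^H\|_{L^1(\gamma)}\le\vartheta L\,\gamma(e^H).\tag{1}$$

## 3 Method

### 3.1 Problem Setup

**Assumption 1 (Lipschitz oracle).** $F$ is $L$-Lipschitz for a known $L\ge1$.

**Assumption 2 (Supplied composition).** The steerer is given $\mathbf R$ and $g$ with $\mathrm{KL}(q^*\|q_g)\le K$.

Thus $K\ge\mathcal K_{\min}$, and we do not charge for fitting $g$.

An oracle call chooses $z$ and returns $F(z)$. An **$(n,N)$-steerer** first makes at most $n$ adaptive calls and stores a record $\mathcal D$. Each later request uses $\mathcal D$, fresh randomness, and at most $N$ adaptive calls. It returns a sample whose conditional law we denote by $\hat q_{\mathcal D}$. The error is
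$$\mathbb E_{\mathcal D}\,\mathrm{TV}(\hat q_{\mathcal D},q^*).\tag{2}$$
Let $\mathcal E(n,N)$ be the infimum over steerers of the worst error under Assumptions 1 and 2, for given $L,K,d$.

The expectation in (2) is outside the distance. A good record must therefore support an unlimited stream of independent samples from a law close to $q^*$. Replaying stored samples has error one whenever $q^*$ has no atoms.

### 3.2 Stirring and Storing

Fix an accuracy $\varepsilon\in(0,1)$ and a split $L=a+b$ with $a\ge b\ge0$. For a large absolute constant $C_0\ge10^4$, set
$$\lambda=\frac{L\log(ed)}{\varepsilon},\quad J=\lceil C_0\lambda^4\rceil,\quad M_{\rm off}=\lceil J^{11}e^{a^2/2}\rceil,\quad M_{\rm on}=\lceil J^4e^{b^2/2}\rceil .$$
First call the oracle at one Gaussian point and subtract the answer from all later values. Write $\tilde F$ for the resulting function. Given a constant $c$, define
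$$h_j=e^{(j/J)(\tilde F-c)},\qquad j=0,\dots,J.$$
A step $x\to y$ into level $j$ is *admissible* if $j\tilde F(y)-(j-1)\tilde F(x)\le J$. Its weight is $\omega_j(x,y)=h_j(y)/h_{j-1}(x)$ if it is admissible, and zero otherwise.

**A run with $M$ particles.** Level $0$ consists of $M$ independent Gaussian points, each of mass $1/M$. Let $Z_{j-1}$ be the total mass at level $j-1$. Each of the $M$ particles at level $j$ independently:

1. chooses a parent $x$ at level $j-1$ in proportion to mass;
2. moves to $y\sim U_{(j-1)/j}(x,\cdot)$;
3. receives mass $Z_{j-1}\omega_j(x,y)/M$.

If $Z_{j-1}=0$, all later masses are zero. A particle's *state* is its level and location. Each location is queried once and its value is kept.

**Offline phase.** Make a pilot run with $M_{\rm off}$ particles and $c=0$. Reset $c=\log Z_J$, provided $Z_J>0$. Make a second run with this $c$ and $M_{\rm off}$ particles, and store all its particles at all levels. We call this the *bank*.

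**A move from $(j,x)$.** Set $z_j=x$ and draw $z_{i-1}\sim U_{(i-1)/i}(z_i,\cdot)$ for $i=j,\dots,1$. The move fails if any step $z_{i-1}\to z_i$ is inadmissible.

Otherwise, make a run with $M_{\rm on}$ particles in which one ancestral line is pinned to $z_0,\dots,z_j$. All other particles, and all masses, follow the usual rules. Choose one particle from all levels in proportion to mass. Fail if it is the pinned particle at level $j$, and otherwise move to its state. This defines a sub-Markov kernel $P$.

**Inference phase.** An *attempt* draws a bank particle in proportion to mass, applies $U_{\cos(J^{-2})}$ to its location, and makes $J^2$ moves. It succeeds if no move fails and the final state is $(J,z)$ for some $z$. Return $X(z)$ from the first successful attempt. After $J^3$ unsuccessful attempts, return a base sample.

### 3.3 Theoretical Results

We ask two questions. ***Q1.*** *Which pairs of budgets remove the floor?* ***Q2.*** *What is the best error when the budgets are smaller?*

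> **Theorem 1 (Oracle frontier).** Fix $u\ge0$ and $v,\kappa>0$. Let $L\to\infty$ with
> $$n=\lfloor e^{u^2L^2/2}\rfloor,\quad N=\lfloor e^{v^2L^2/2}\rfloor,\quad K=\kappa L^2/2,\quad d\ge L^4,\quad \log\log d=o(L^2).$$
> (i) *(Above the frontier.)* If $\max(u,v)+v>1$, then $\mathcal E(n,N)\to0$.
>
> (ii) *(Below the frontier.)* If $\max(u,v)+v<1$, then $\mathcal E(n,N)\to\min(1,\kappa/v^2)$. This limit is attained by drawing $N$ candidates from $q_g$ and selecting one with probability proportional to $e^{\beta(R^*-g\circ\mathbf R)}$.

The frontier answers **Q1**, and its position does not depend on $\kappa$. Part (ii) answers **Q2**. Below the frontier, exponentially many further offline calls do not improve the limiting worst-case error. Only the composition's quality and the inference budget matter.

Theorem 1 rests on two non-asymptotic results.

> **Theorem 2 (Achievability).** Under Assumption 1 alone, for every $d$, every $\varepsilon\in(0,1)$ and every split $L=a+b$ with $a\ge b\ge0$, the method of §3.2 has error at most $\varepsilon$ and uses
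> $$n\le C\lambda^{48}e^{a^2/2},\qquad N\le C\lambda^{40}e^{b^2/2}.$$

For a linear $F$ of slope $L$, selection among base samples needs $e^{(1-o(1))L^2/2}$ candidates for each output. The case $b=0$ shows that essentially this price, paid once, gives polynomial cost per sample for any Lipschitz oracle.

The method works because the two phases meet at the scale
$$m:=(a^2-b^2)/2=La-L^2/2 .$$
Moves costing about $e^{b^2/2}$ need not mix globally. They do spread a particle until its squared $L^2$ density is at most about $e^m$. A bank costing about $e^{a^2/2}$ integrates densities of that size accurately.

> **Theorem 3 (Converse).** For each $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. Let $L\ge C_\alpha$, $d\ge L^4$, and $L=a+b$ with $a\ge b\ge0$. If
> $$n\le L^{-11}e^{a^2/2},\qquad N+1\le L^{-11}e^{b^2/2},\qquad K\ge\alpha b^2/2+1,$$
> then $\mathcal E(n,N)\ge\alpha-C_\alpha/L$. This remains true if a call also returns all derivatives of $F$ that exist at the queried point.

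The purely offline regime behaves differently from any point of Theorem 2.

> **Proposition 1 (No calls at inference).** Fix $L\ge1$, $K>0$, an integer $r\ge1$, and $\sigma>0$ with $\sigma\le L/(3r^{3/2})$ and $\sigma^2<2K$. If $n=o(d^r)$, then
> $$\liminf_{d\to\infty}\mathcal E(n,0)\ge2\Phi(\sigma/2)-1>0 .$$

For fixed $L$, Theorem 2 makes the error vanish with polylogarithmically many calls in each phase. Forbidding inference-time calls therefore raises the offline cost from polylogarithmic to superpolynomial in $d$.

> **Corollary 1 (Preference regime).** Suppose a call compares two chosen samples $x,x'$, and prefers $x$ with probability $1/(1+e^{R^*(x')-R^*(x)})$, independently across calls. Pairs may be repeated. Then Theorem 2 holds with both budgets multiplied by a polynomial in $d,L,\beta,\beta^{-1},\varepsilon^{-1}$. Theorem 3 holds with each comparison counted as two calls.

A KL guarantee alone does not move the frontier. Geometric information about the surrogates can.

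> **Corollary 2 (Concave compositions).** Suppose $g\circ\mathbf R\circ X$ is concave and $\beta(R^*-g\circ\mathbf R)\circ X$ is $\ell$-Lipschitz for a known $\ell\ge1$. Then the guarantees of Theorem 2 are achievable with $\ell$ in place of $L$, without Assumption 1.

Supporting lemmas are in Appendix A and all proofs are in Appendix B.

## 4 Related work

**Lipschitz tilts.** The closest work is *The Dimension-Free Query Complexity of Exact Gaussian Tilting* (2026). It uses the same Lipschitz model and determines the optimal dependence on $L$ of the expected cost of exact sampling. We claim no novelty for producing a single sample, which corresponds to our symmetric point $a=b$. To our knowledge, the rest of the frontier and the minimax error below it are new.

Brigati and Pedrotti (2024) construct transport maps from $\gamma$ to these tilts with Lipschitz constant $e^{L^2/2+2L}$. Hidden-region lower bounds appear in He and Zhang (2025) and Zhou and Suzuki (2026). Ours uses many regions, so that finding one and finding most have different costs.

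**Particle methods.** Our runs are Feynman–Kac particle systems (Del Moral, 2004), used for steering by Singhal et al. (2025) and with flow-map look-ahead by Sabour et al. (2025). Golowich et al. (2026) bound their marginal sampling error through $\chi^2$ divergences. Our move combines conditional SMC (Andrieu et al., 2010) with a level variable, as in simulated tempering (Marinari and Parisi, 1992).

Koehler et al. (2024) show that a chain with few slow modes can be initialized from independent target samples. We borrow this idea, but must generate a dependent bank within the oracle budget. Lemma 1 uses Gross's differentiation argument with the exponential weights of Davies (1987). Lemma 4 follows the pattern of Nash's $L^1$–$L^2$ iteration.

**Surrogates and reranking.** The composition problem and its floor are due to Sargood et al. (2026). Dandapanthula et al. (2026) study where to collect offline labels for recalibrating a surrogate. The upper bound in Theorem 1(ii) is a standard importance-sampling estimate; compare Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Our contribution there is its optimality among adaptive steerers with offline access.

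## 5 Conclusion

For Lipschitz oracles in high dimension, offline and inference-time calls trade off linearly on the scale $\sqrt{2\log(\text{budget})}$. Below the frontier, composing surrogates and then reranking is asymptotically minimax optimal. Above it, a stored particle system removes the floor.

These are worst-case results, and they require control of the generator's noise. The polynomial factors are large and unoptimized, so we make no claim of practical speed. We do not determine the limiting error exactly on the frontier, or the frontier in low dimension.

## A Additional theoretical results

### A.1 A weighted hypercontractive inequality

> **Lemma 1.** If $H$ is $L$-Lipschitz, $f\ge0$ and $s\in[0,1]$, then
> $$\|e^{-sH/2}U_sf\|_{L^2(\gamma)}\le e^{s(1-s)L^2/4}\,\|e^{-sH/2}f\|_{L^{2/(2-s)}(\gamma)}.$$

Both phases use this through the elementary bound
$$\tfrac12s(1-s)L^2+sm=sLa-\tfrac12s^2L^2\le\tfrac12a^2.\tag{3}$$

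### A.2 Particle estimates

For Corollary 1, we let $\tilde F$ be any measurable function close to $F$. Lemmas 2–4 assume $J\ge10^4L^4$ and, after shifting $F$ by a constant,
$$|\tilde F-F|\le J^{-2},\qquad|\gamma(F)|\le J/8,\qquad\tfrac12\le\gamma(h_J)\le2.\tag{4}$$

Define the measure $\Pi=\sum_{j=0}^J\delta_j\otimes h_j\gamma$ on states. By Jensen's inequality, $\gamma(h_j)\le2$, so $1\le\Pi(1)\le2(J+1)$.

In a run, particle $\iota$ has state $\xi_\iota$ and mass $w_\iota$. Let $\Gamma=\sum_\iota w_\iota\delta_{\xi_\iota}$, and let $\Gamma_j$ be its part at level $j$. Put $S_j=Z_0+\dots+Z_j$ and $S_{-1}=S_{-2}=1$. Let $\mathcal F_j$ be generated by the run through level $j$, with $\mathcal F_{-1}$ trivial.

> **Lemma 2 (Means and symmetry).**
>
> (i) $\omega_j\le4$, so every mass at level $j$ is at most $4S_{j-1}/M$.
>
> (ii) $\mathbb E\Gamma_j\le h_j\gamma$ and $\|\mathbb E\Gamma_j-h_j\gamma\|\le e^{-\sqrt J}$.
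>
> (iii) For $\phi,\psi\ge0$ and an ordinary run with $M_{\rm on}$ particles,
> $$\Pi(\psi\,P\phi)=\mathbb E\Big[\frac1{S_J}\sum_{\iota\ne\iota'}w_\iota w_{\iota'}\psi(\xi_\iota)\phi(\xi_{\iota'})\Big].\tag{5}$$

Thus $P$ is symmetric with respect to $\Pi$. Being sub-Markov, it contracts $L^1(\Pi)$ and $L^2(\Pi)$, and it sends the measure $\phi\Pi$ to $(P\phi)\Pi$.

> **Lemma 3 (Self-normalized second moments).** Fix $j$ and $\phi\ge0$, with norms taken in $h_j\gamma$. Put $Y_i=\mathbb E[\Gamma_j(\phi)\mid\mathcal F_i]$. For $0\le i\le j$, let $s_i=i/j$, or $s_0=1$ if $j=0$, and
> $$V_i=\frac8M\,e^{s_i(1-s_i)L^2/2}\,\|\phi\|_1^{2-2s_i}\|\phi\|_2^{2s_i}.$$
> For every real $y$ and $-1\le i\le j$,
> $$\mathbb E\frac{(Y_i-y)^2}{S_{i-1}}\le(Y_{-1}-y)^2+\sum_{l=0}^iV_l.\tag{6}$$
> Consequently,
> $$\mathbb E|\Gamma_j(\phi)-\mathbb E\Gamma_j(\phi)|\le\sqrt{2(J+1)}\,\sum_{i=0}^j\sqrt{V_i}.\tag{7}$$

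### A.3 Spreading without global mixing

> **Lemma 4 (Spreading).** Let $B=2(J+1)^2e^m$ and $A\ge1$. If $\phi\ge0$, $\Pi(\phi)\le1$ and $\Pi(\phi^2)\le BA$, then
> $$\Pi\big((P\phi)^2\big)\le BA^{1-1/(2J)}.$$

## B Proofs

### B.1 Supporting lemmas

**Proof of Lemma 1.** The cases $s=0,1$ are equalities, so let $0<s<1$. First suppose that $H$ and $f$ are smooth and bounded, with bounded derivatives, and that $\inf f>0$. For $0\le t\le\log(1/s)$, define
$$\theta=s/2,\qquad f_t=U_{e^{-t}}f,\qquad\psi_t=f_te^{-\theta H},\qquad1/p(t)=1-\theta e^t.$$
Then $p$ increases from $2/(2-s)$ to $2$, and $p'=p(p-1)$. Let $\nu$ be the probability measure proportional to $\psi_t^p\gamma$, and let $W=\nabla\log\psi_t$.

Differentiate, use $\partial_tf_t=(\Delta-x\cdot\nabla)f_t$, and integrate by parts:
$$\frac d{dt}\log\|\psi_t\|_{p(t)}=\frac{p-1}p\mathrm{KL}(\nu\|\gamma)-\int\big\langle(p-1)W-\theta\nabla H,\;W+\theta\nabla H\big\rangle\,d\nu.$$
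The logarithmic Sobolev inequality gives $\mathrm{KL}(\nu\|\gamma)\le\frac{p^2}2\nu(|W|^2)$. Completing the square, the derivative is at most
$$\int\Big[-\frac{(p-1)(2-p)}2\Big|W-\frac{\theta\nabla H}{p-1}\Big|^2+\frac{p\,\theta^2}{2(p-1)}|\nabla H|^2\Big]d\nu\le\frac{\theta L^2e^{-t}}2.$$
The integral of the right side over $t$ is $s(1-s)L^2/4$, as required.

For such $H$, density extends the inequality to all $f$. Approximate a general $H$ pointwise by such functions $H_k$, each $L$-Lipschitz with $|H_k|\le|H|+1$. For bounded, compactly supported $f$, use Fatou's lemma on the left and dominated convergence on the right. Monotone convergence gives general $f$. ∎

**Proof of Lemma 2.** *(i).* Jensen's inequality and (4) give $c\ge\gamma(\tilde F)-\log2\ge-J/4$. An admissible step therefore has weight at most $e^{1-c/J}\le e^{5/4}<4$.

*Ancestral lines.* Fix indices for an ancestral line ending at level $j$, with locations $z_0,\dots,z_j$ and masses $w_0,\dots,w_j$. In the joint law of a run, take the factors that generate this line and multiply them by $w_j$. Since $w_i/Z_{i-1}=\omega_i/M$, the result is
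$$w_j\,\gamma(dz_0)\prod_{i=1}^j\frac{w_{i-1}}{Z_{i-1}}U_{\frac{i-1}i}(z_{i-1},dz_i)=\frac{h_j(z_j)\mathbf 1_{\rm adm}}{M^{j+1}}\,\gamma(dz_0)\prod_{i=1}^jU_{\frac{i-1}i}(z_{i-1},dz_i).\tag{8}$$
Here $\mathbf 1_{\rm adm}$ indicates that every step is admissible. The remaining factors are the law of the free particles in a run pinned to this line.

*(iii).* Sum (8) over the $M^{j+1}$ choices of indices and over $j$, and reverse the stationary Gaussian chain. This shows that the following two measures on runs with a marked particle agree up to relabeling:

- draw an ordinary run and mark particle $\iota$ with weight $w_\iota$;
- draw a state from $\Pi$, draw its backward path, discard inadmissible paths, and complete the pinned run.

Integrating $\psi(\xi_\iota)\sum_{\iota'\ne\iota}w_{\iota'}\phi(\xi_{\iota'})/S_J$ against both gives (5).

*(ii).* By (8), $\mathbb E\Gamma_j(\phi)=\mathbb E[\phi(z_j)h_j(z_j)\mathbf 1_{\rm adm}]$ for the stationary Gaussian chain. This proves domination.

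By (4), an inadmissible step into level $i$ requires
$$(i-1)\big(F(z_i)-F(z_{i-1})\big)>J/2\quad\text{or}\quad F(z_i)-\gamma(F)>J/4.$$
The angle with $\cos\vartheta=1-1/i$ satisfies $\vartheta^2\le2.5/i$. By (1) and Gaussian concentration, each event has probability at most $e^{-J/(20L^2)}$.

The bound $c\ge\gamma(\tilde F)-\log2$ also gives $\gamma(h_j^2)\le5e^{2L^2}$. By Cauchy–Schwarz, the missing mass is at most
$$\sqrt{10J}\,e^{L^2-J/(40L^2)}\le e^{-\sqrt J},$$
where we used $L^2\le\sqrt J/100$. ∎

**Proof of Lemma 3.** Set $\phi_j=\phi$ and
$$\phi_{i-1}(x)=\int\omega_i(x,y)\phi_i(y)\,U_{(i-1)/i}(x,dy).$$
The definition of a run gives $Y_i=\Gamma_i(\phi_i)$ for $i\ge0$. Dropping admissibility gives $\phi_i\le U_{s_i}(\phi h_j)/h_i$.

Write $s=s_i$, so that $h_i=h_j^s$. Apply Lemma 1 with $H=(j/J)(F-c)$ and $f=\phi h_j$. Replacing $F$ by $\tilde F$ costs at most $e^{2/J^2}\le2$ in the squared inequality. With Lemma 2(ii),
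$$\mathbb E\Gamma_i(\phi_i^2)\le\int\frac{(U_s(\phi h_j))^2}{h_j^s}\,d\gamma\le2e^{s(1-s)L^2/2}\|\phi\|_{2/(2-s)}^2\le\frac M4V_i.$$
The last step is Hölder's inequality, $\|\phi\|_{2/(2-s)}\le\|\phi\|_1^{1-s}\|\phi\|_2^s$.

Given $\mathcal F_{i-1}$, the variable $Y_i$ is a sum of independent terms. Lemma 2(i) gives
$$\mathrm{Var}(Y_i\mid\mathcal F_{i-1})\le\frac{4S_{i-1}}M\,\mathbb E[\Gamma_i(\phi_i^2)\mid\mathcal F_{i-1}].$$
Since $S_{i-1}$ is $\mathcal F_{i-1}$-measurable and $S_{i-1}\ge S_{i-2}$,
$$\mathbb E\frac{(Y_i-y)^2}{S_{i-1}}\le\mathbb E\frac{(Y_{i-1}-y)^2}{S_{i-2}}+V_i.$$
Iteration proves (6). For (7), take $y=Y_{-1}$ and use Cauchy–Schwarz with $\mathbb ES_J\le2(J+1)$. ∎

**Proof of Lemma 4.** The function $\psi=P\phi$ satisfies the same hypotheses as $\phi$. Apply Lemma 3 to the restriction of either function to a level $j$. By (3) and $M_{\rm on}\ge16(J+1)^3e^{b^2/2}$,
$$V_i\le\frac8{M_{\rm on}}\,2(J+1)^2e^{a^2/2}A^{s_i}=\frac{8Be^{b^2/2}}{M_{\rm on}}A^{s_i}\le\frac{BA^{s_i}}{2(J+1)^3}.$$
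Also $Y_{-1}^2\le1\le B/(2(J+1)^2)$, and $s_i\le1-1/J$ for $i<j$. Hence (6) with $y=0$ gives
$$\mathbb E\frac{Y_j^2}{S_{j-1}}\le\frac{BA}{(J+1)^2},\qquad\mathbb E\frac{Y_{j-1}^2}{S_{j-2}}\le\frac{BA^{1-1/J}}{(J+1)^2}.\tag{9}$$

Expand $\Pi(\psi^2)=\Pi(\psi P\phi)$ by (5), and group the terms by their ordered pair of levels. For a given group, call the two levels $j\le j'$, and let $Y,Y'$ be the corresponding martingales. Replace $S_J$ by the smaller $S_{j'-1}$ and condition on $\mathcal F_{j'-1}$.

- If $j<j'$, the group contributes at most $\mathbb E[Y_jY'_{j'-1}/S_{j'-1}]$.
- If $j=j'$, distinct particles are conditionally independent. The group contributes at most $\mathbb E[Y_{j-1}Y'_{j-1}/S_{j-1}]$.

In both cases, Cauchy–Schwarz and (9) give the bound $BA^{1-1/(2J)}/(J+1)^2$. There are $(J+1)^2$ groups. ∎

### B.2 Proof of Theorem 2

We prove the theorem for any measurable $\tilde F$ within $J^{-2}$ of a shift of $F$. The constants $C$ below do not depend on $C_0$.

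**Normalization.** By Gaussian concentration, the first call makes $|\gamma(F)|\le J/8$ except with probability $e^{-\sqrt J}$.

Let $c_*=\log\gamma(e^{\tilde F})$. Changing $c$ multiplies all masses at level $j$ by a common factor, and does not change the particles. We may therefore analyze the pilot run at $c=c_*$. Since $a\ge L/2$, Lemma 2(ii) and (7) with $\phi=1$ give $\mathbb E|Z_J-1|\le C/J$.

Thus the value of $c$ chosen by the algorithm satisfies (4) except with probability $C/J$. Condition on this outcome. From now on, $\Gamma$ is the bank.

**Initial density.** Let $\vartheta=J^{-2}$, and let $U$ apply $U_{\cos\vartheta}$ without changing the level. Let $k(x,y)$ be the density of $U_{\cos\vartheta}(x,\cdot)$ with respect to $\gamma$. The density of $\delta_{(j,x)}U$ with respect to $\Pi$ has squared $L^2(\Pi)$ norm
$$A(j,x)=\int\frac{k(x,y)^2}{h_j(y)}\,\gamma(dy).$$

The measure $k^2\,\gamma\otimes\gamma$ has mass $(\sin\vartheta)^{-2d}$. After normalization it is a centered Gaussian law, under which $x-y$ has covariance $2\frac{1-\cos\vartheta}{1+\cos\vartheta}I\preceq\frac12I$. Moreover,
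$$h_j(x)/h_j(y)\le2e^{L|x-y|}\le2e^{L^2/2+|x-y|^2/2}.$$
It follows that
$$\Pi(A)\le2(J+1)e^{L^2/2}\,2^{d/2}(\sin\vartheta)^{-2d}\le e^{dJ}.$$

**Spreading.** Put $T=J^2$, and let $\Lambda(\xi,\cdot)$ be the $\Pi$-density of $\delta_\xi UP^T$. Applying Lemma 4 $T$ times gives
$$\Pi\big(\Lambda(\xi,\cdot)^2\big)\le B(1+A(\xi))^\tau,\qquad\tau=\Big(1-\frac1{2J}\Big)^T\le e^{-J/2}\le\frac1{2dJ}.$$
The last inequality uses $J\ge10^4\log^4(ed)$. By Jensen's inequality,
$$\iint\Lambda^2\,d\Pi\,d\Pi\le eB\,\Pi(1)\le CJ^3e^m.$$
Write $\Lambda_y=\Lambda(\cdot,y)$, with norms in $\Pi$. The sub-Markov property and Cauchy–Schwarz now give
$$\int\|\Lambda_y\|_1\,\Pi(dy)\le CJ,\qquad\int\|\Lambda_y\|_2\,\Pi(dy)\le CJ^2e^{m/2}.\tag{10}$$

**Accuracy of the bank.** The measure $\Gamma UP^T$ has density $y\mapsto\Gamma(\Lambda_y)$. Apply (7) to $\Lambda_y$ at each level and integrate in $y$. By Hölder's inequality and (10), for every $s\in[0,1]$,
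$$\int\|\Lambda_y\|_1^{1-s}\|\Lambda_y\|_2^s\,\Pi(dy)\le CJ^2e^{sm/2}.$$
There are at most $(J+1)^2$ terms. Using (3) a second time,
$$\mathbb E\|(\Gamma-\mathbb E\Gamma)UP^T\|\le\frac{CJ^{9/2}e^{a^2/4}}{\sqrt{M_{\rm off}}}\le\frac CJ.\tag{11}$$

**Bias.** Lemma 2(ii) gives $\|\mathbb E\Gamma-\Pi\|\le(J+1)e^{-\sqrt J}$. Equations (1) and (4) give $\|\Pi U-\Pi\|\le CL/J$.

Take $\phi=\psi=1$ in (5). Lemma 2(i) yields $\Pi(P1)\ge(1-4/M_{\rm on})\mathbb ES_J$. Since $\Pi P\le\Pi$, telescoping gives
$$\|\Pi P^T-\Pi\|\le T(J+1)\big(e^{-\sqrt J}+8/M_{\rm on}\big)\le C/J.$$
Combining these three bounds with (11),
$$\mathbb E\|\Gamma UP^T-\Pi\|\le CL/J.\tag{12}$$

**Output.** Let $\nu$ be the part of $\Gamma UP^T$ at level $J$. Given the bank, an attempt succeeds with probability $\nu(1)/\Gamma(1)$, and its location then has law $\nu/\nu(1)$.

By (12) and Markov's inequality, $\nu(1)\ge1/4$ and $\Gamma(1)\le J^2$ except with probability $CL/J$. On this event, all $J^3$ attempts fail with probability at most $e^{-J/4}$, and
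$$\mathrm{TV}\big(\nu/\nu(1),\pi\big)\le2\|\nu-h_J\gamma\|+CJ^{-2}.$$
Applying $X$ cannot increase total variation. The error is therefore at most $CL/J$, which is at most $\varepsilon$ for large $C_0$.

The offline phase uses $O(JM_{\rm off})$ calls. A request uses $O(J^3\cdot J^2\cdot JM_{\rm on})$ calls. These are the stated budgets. ∎

### B.3 Proof of Theorem 3

Take $X$ to be the identity. Our rewards depend only on the first $d_0=\lceil L^4\rceil$ coordinates. Let $\bar z$ be the projection of these coordinates onto the ball of radius $r=\sqrt{d_0}+3$. Throughout, $L$ is large in terms of $\alpha$.

**Caps with little overlap.** Put $Q=\lfloor e^{a^2/2}\rfloor$ and $D=\lceil L^5\rceil$. We claim there are unit vectors $\theta_1,\dots,\theta_Q$ such that every point lies in at most $D$ of the closed sets
$$\mathsf C_i=\{z:\langle\theta_i,\bar z\rangle\ge a\}.$$

Choose the vectors independently and uniformly. The spherical cap bound is $\mathbb P(\langle\theta_i,e\rangle\ge t)\le e^{-d_0t^2/2}$ for a unit vector $e$ and $t\ge0$ (Ball, 1997). Since $d_0/r^2\ge1-6/L^2$, every $|x|\le r$ satisfies
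$$\mathbb P\big(\langle\theta_i,x\rangle\ge a-1/L\big)\le e^{4-a^2/2}.$$
This event occurs for $D$ or more indices with probability at most $(e^5/D)^D\le e^{-D}$. A $1/L$-net of the ball needs at most $(3rL)^{d_0}=e^{O(L^4\log L)}$ points. A union bound proves the claim.

**Bumps.** Define
$$\varphi_i(z)=\big(e^{L(\langle\theta_i,\bar z\rangle-a)}-1\big)_+,\qquad\zeta=\gamma(\varphi_i).$$
By symmetry, $\zeta$ does not depend on $i$. Removing the projection and the $-1$ gives $\zeta\le e^{-m}$. For $Y\sim\mathcal N(L\theta_i,I_{d_0})$, a change of measure gives
$$\zeta\ge e^{-m}(1-e^{-1})\,\mathbb P\big(\langle\theta_i,Y\rangle\ge L+1,\ |Y|\le r\big)\ge e^{-m}/15.$$
Here the first event has probability above $0.158$. The second fails with probability at most $e^{-2.5^2/2}<0.044$, because $\mathbb E|Y|\le\sqrt{d_0}+1/2$.

Set $\rho=\frac\alpha{1-\alpha}\frac D{Q\zeta}$. The bounds on $\zeta$ and the hypothesis on $N$ imply
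$$e^{-b^2/2}\le\rho\le C_\alpha L^5e^{-b^2/2}<1,\qquad\rho Q\ge\frac\alpha{1-\alpha}L^5.\tag{13}$$

**Oracle and surrogate.** Declare each index *active* independently with probability $\rho$, and let $\mathcal S$ be the active set. Use a single surrogate, with $g$ the identity, and define
$$e^F=D+\sum_{i\in\mathcal S}\varphi_i,\qquad e^{\beta R_1}=D+\rho\sum_{i=1}^Q\varphi_i.$$
The surrogate does not depend on $\mathcal S$. By the overlap bound, almost everywhere
$$|\nabla e^F(z)|\le L\sum_{i\in\mathcal S:\,z\in\mathsf C_i}(\varphi_i(z)+1)\le Le^{F(z)}.$$
Hence $F$ is $L$-Lipschitz.

Both $q^*$ and $q_g$ are mixtures of $\gamma$ and the laws $\varphi_i\gamma/\zeta$. Their normalizers are $Z_{\mathcal S}=D+|\mathcal S|\zeta$ and $Z=D+\rho Q\zeta$. Put $\alpha_{\mathcal S}=|\mathcal S|\zeta/Z_{\mathcal S}$. Data processing, applied to the mixture weights, gives
$$\mathrm{KL}(q^*\|q_g)\le\log(Z/Z_{\mathcal S})+\alpha_{\mathcal S}\log(1/\rho).$$

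Let $\mathcal G$ be the event $\big||\mathcal S|-\rho Q\big|\le\rho Q/L^2$. By Chebyshev's inequality and (13), it fails with probability at most $C_\alpha/L$. On $\mathcal G$, we have $Z_{\mathcal S}\ge(1-L^{-2})Z$ and $|\alpha_{\mathcal S}-\alpha|\le L^{-2}$. Therefore $\mathrm{KL}(q^*\|q_g)\le\alpha b^2/2+1\le K$ on $\mathcal G$.

**What calls reveal.** Strengthen a call at $z$ so that it reveals the status of every index $i$ with $z\in\mathsf C_i$. This reveals at most $D$ statuses. Because the caps are closed, it determines $F$ near $z$, including any derivatives. Given the past, each newly revealed index is active with probability $\rho$.

Let $I$ be the set of indices revealed offline, and define
$$\mathsf A=\bigcup_{i\in\mathcal S\setminus I}\mathsf C_i.$$
We have $\mathbb E|\mathcal S\cap I|\le\rho nD$. On $\mathcal G$,
$$q^*(\mathsf A)\ge\alpha_{\mathcal S}-\frac{|\mathcal S\cap I|}{|\mathcal S|}\ge\alpha-L^{-2}-\frac{2|\mathcal S\cap I|}{\rho Q}.$$

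Count the output as one more inference-time call. It can lie in $\mathsf A$ only if one of these $N+1$ calls reveals a new active index. That has probability at most $(N+1)D\rho$. Averaging over $\mathcal S$ and the steerer's randomness,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{TV}(\hat q_{\mathcal D},q^*)\big]\ge\alpha-\frac{C_\alpha}L-\frac{2nD}Q-(N+1)D\rho\ge\alpha-\frac{C'_\alpha}L.$$
Some active set in $\mathcal G$ therefore has at least this error. ∎

### B.4 Proof of Theorem 1

*(i).* Take $\varepsilon=1/L$, so that $\lambda=e^{o(L^2)}$. If $v>1/2$, run both phases of Theorem 2 within each request, with $a=b=L/2$. Convexity of total variation preserves the error bound. If $v\le1/2$, then $u>1-v$. Choose $v'\in(0,v)$ with $1-v'<u$, and apply Theorem 2 with $b=v'L$.

*(ii), lower bound.* Here $v<1/2$ and $u<1-v$. Choose $v'\in(v,1/2)$ with $u<1-v'$, and choose $\alpha<\min(1,\kappa/v'^2)$. For large $L$, Theorem 3 applies with $b=v'L$ and gives $\liminf\mathcal E\ge\alpha$. Let $\alpha$ increase to its bound, and then let $v'\downarrow v$.

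*(ii), upper bound.* Let $W=dq^*/dq_g$, and let $W_2,\dots,W_N$ be its values at independent draws from $q_g$. By Jensen's inequality, the reranked output has density
$$\mathbb E\frac N{W(x)+W_2+\dots+W_N}\ge\frac N{W(x)+N}$$
with respect to $q^*$. Also $\mathbb E_{q^*}(\log W)_+\le K+1$, because $t\log t\ge-1/e$. Its error is thus at most
$$\mathbb E_{q^*}\frac W{W+N}\le\frac1L+q^*(W>N/L)\le\frac1L+\frac{K+1}{\log(N/L)}\longrightarrow\frac\kappa{v^2}.$$
The error is also at most one. ∎

### B.5 Proof of Proposition 1

Take $X$ to be the identity and the surrogate constant, so $q_g=\gamma$. Split off $r$ blocks $z_1,\dots,z_r$ of dimension $d'=\lfloor d/r\rfloor$. Let $u_l$ be the projection of $2z_l/\sqrt{d'}$ onto the unit ball. For a tensor $T$ with independent standard Gaussian entries, set
$$F(z)=\sigma\langle T,u_1\otimes\cdots\otimes u_r\rangle.$$

**The instance is valid.** Let $\|T\|$ be the supremum of this multilinear form over unit vectors. For $c_l\in[-1,1]$, induction gives $1-\prod_lc_l\le\sum_l(1-c_l)$. The form therefore has smaller $L^2$ increments than $\sum_l\langle G_l,u_l\rangle$, where the $G_l$ are independent standard Gaussian vectors. The Sudakov–Fernique comparison gives $\mathbb E\|T\|\le r\sqrt{d'}$.

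By concentration, with probability tending to one the Lipschitz constant of $F$ is at most
$$2\sigma\sqrt{r/d'}\,\|T\|\le3\sigma r^{3/2}\le L.$$

Given independent $z,z'\sim\gamma$, the pair $(F(z),F(z'))$ is centered Gaussian. Its variances are at most $\sigma^2$, and its covariance matrix tends to $\sigma^2I_2$ in probability. Computing two moments shows that
$$\gamma(\psi(F))\to\mathbb E\,\psi(\mathcal N(0,\sigma^2))$$
in probability, for each continuous $\psi$ of at most exponential growth. Consequently, in probability:

- $\mathrm{KL}(\pi\|\gamma)\to\sigma^2/2<K$;
- $\gamma((d\pi/d\gamma)^2)\to e^{\sigma^2}$;
- the law of $F$ under $\pi$ tends to $\mathcal N(\sigma^2,\sigma^2)$.

**Offline calls reveal little.** Each call reveals one linear functional of $T$. Orthonormalizing these successively gives $T=T_1+T_2$, where $T_1$ is known and its squared Euclidean norm has expectation at most $n$. Given the offline transcript, $T_2$ is standard Gaussian on the unobserved subspace. Write $F=F_1+F_2$ accordingly.

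The blocks are independent and $\mathbb Eu_lu_l^\top\preceq I/d'$, so
$$\mathbb E\,\gamma(F_1^2)\le\sigma^2n/(d')^r\to0.$$
By Cauchy–Schwarz, $\pi(|F_1|)\to0$ in probability. Hence $\mathsf A=\{F_2>\sigma^2/2\}$ satisfies $\pi(\mathsf A)\to\Phi(\sigma/2)$.

With $N=0$, the output is conditionally independent of $T_2$. The value of $F_2$ at the output is then conditionally centered Gaussian, with variance at most $\sigma^2$. So the output lies in $\mathsf A$ with probability at most $1-\Phi(\sigma/2)$. Subtract these probabilities, and discard the vanishing fraction of invalid instances. ∎

### B.6 Proofs of the corollaries

**Corollary 1.** Two value calls simulate a comparison, which proves the lower bound.

For the upper bound, let $n,N$ be the budgets of Theorem 2, and put $\delta=\varepsilon/(n+N)$. Each queried point is a linear combination of at most $CJ^3$ Gaussian innovations, with coefficients in $[0,1]$. The offline phase and one request use at most $n+N$ innovations. Except with probability $\varepsilon$, all queried points therefore have norm at most
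$$r_0=CJ^3\big(\sqrt d+\sqrt{2\log(1/\delta)}\big).$$

To estimate $F(z)-F(0)$ for $|z|\le r_0$, divide the segment $[0,z]$ into $k=\lceil Lr_0/\beta\rceil$ equal pieces. Across each piece, $R^*\circ X$ changes by at most one, and the inverse logistic function is Lipschitz on the corresponding range. By Hoeffding's inequality,
$$O\big((1+\beta^2k^2J^4)\log(2k/\delta)\big)$$
comparisons per piece estimate $F(z)-F(0)$ within $J^{-2}$, except with probability $\delta$. This overhead is polynomial in the stated parameters.

The error (2) equals the total variation distance between $\mathrm{Law}(\mathcal D,\text{output})$ and $\mathrm{Law}(\mathcal D)\otimes q^*$. Changing the joint law by $t$ in total variation thus changes the error by at most $2t$. At a cost of $O(\varepsilon)$, we may assume that every estimate is clipped to within $J^{-2}$ of $F(z)-F(0)$.

It remains to replace fresh estimation noise by a fixed function. Partition $\mathbb R^d$ into cubes and give each cube one independent seed for simulating the comparisons. For fixed seeds, the clipped estimate is a measurable function to which §B.2 applies. Averaging over the seeds preserves its error bound, by convexity.

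This process can be coupled with the fresh-noise process until two queries fall in the same cube. In the fresh-noise process, the finitely many query points are almost surely distinct. The coupling therefore fails with vanishing probability as the cubes shrink. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

**Corollary 2.** Caffarelli's (2000) contraction theorem states that a probability measure proportional to $e^H\gamma$, with $H$ concave, is the image of $\gamma$ under a $1$-Lipschitz map $\Psi$. Take $H=\beta g\circ\mathbf R\circ X$. Then $\Psi$ is determined without oracle calls, and $q_g=(X\circ\Psi)_\#\gamma$.

Since $q^*\propto e^{\beta(R^*-g\circ\mathbf R)}q_g$, apply Theorem 2 to the generator $X\circ\Psi$ and the reward $R^*-g\circ\mathbf R$. The corresponding function on noise space is $\ell$-Lipschitz. ∎
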